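# Greedy selection versus fixed probabilities in structure preserving Kaczmarz methods for consistent quaternion linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much greedy row selection and structure preservation improve the worst-case convergence factor of the Kaczmarz method for consistent quaternion linear systems. Let $1-\mu$ and $1-\lambda$ be the worst-case one-step factors for the mean squared error under fully greedy selection and under the best fixed sampling probabilities. For linearly independent rows, we show that $\lambda\le\mu\le\frac{32}{9\pi}\lambda$, and the constant is sharp. For systems with $s$ redundant equations, the supremum of $\mu/\lambda$ is $(\frac12+o(1))\log s$ as $s\to\infty$, however many equations there are. With unit step size, every selection rule needs at least $1/(4\mu)$ iterations to halve the error from the worst initial vector. For independent rows, given a lower bound on the smallest singular value, we compute nearly optimal probabilities in an expected number of row operations equal to $1/\mu$ times logarithmic factors. Finally, compared with the real counterpart, structure preservation multiplies $\lambda$ by exactly $4$. For independent rows it multiplies $\mu$ by a factor between $256/(9\pi^2)$ and $4$, and both bounds are sharp.

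2020 *Mathematics Subject Classification*. Primary 65F10; Secondary 15B33, 90C22.

*Keywords*. Quaternion linear systems, Relaxed greedy selection, Randomized Kaczmarz iteration, Optimal probabilities, Structure preserving algorithm.

## 1. Introduction

Color images and three-dimensional signals are conveniently stored as quaternion arrays, and restoring or filtering them leads to large quaternion linear systems [12, 24]. Let $\mathbb Q$ denote the quaternion skew-field. We consider a consistent system

$$\mathbf A\mathbf x=\mathbf c,\qquad \mathbf A\in\mathbb Q^{m\times n},\quad \mathbf c\in\mathbb Q^m, \tag{1}$$

whose rows $\boldsymbol\alpha_1^T,\dots,\boldsymbol\alpha_m^T$ are nonzero. One may apply a real method to the real counterpart $\mathscr R(\mathbf A)\in\mathbb R^{4m\times4n}$, or use a structure preserving method that works with $\mathbf A$ itself.

The Kaczmarz method [13] projects onto one equation at a time. Strohmer and Vershynin [20] draw the equations with probabilities proportional to the squared row norms. Bai and Wu [3, 4] use the current residual to favor equations that are far from being satisfied. Zheng, Ding and Huang [24] developed the structure preserving iteration

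$$\mathbf x^{k+1}=\mathbf x^k+\alpha\,\bar{\boldsymbol\alpha}_{i_k}\frac{\mathbf c_{i_k}-\boldsymbol\alpha_{i_k}^T\mathbf x^k}{\|\boldsymbol\alpha_{i_k}\|^2}+\beta(\mathbf x^k-\mathbf x^{k-1}),\qquad \mathbf x^{-1}=\mathbf x^0. \tag{2}$$

For $\alpha=1$ and $\beta=0$, the sampling of [20] gives the QRK method, and relaxed greedy selection gives the QRGRK method. The latter with general $\alpha$ and $\beta$ is the PmQRGRK method. In the experiments of [24], QRGRK needs fewer iterations than QRK and than the greedy method on $\mathscr R(\mathbf A)$. The upper bounds proved there leave the size of both gains undetermined. The size matters, since greedy selection inspects all $m$ residuals at every step.

The worst-case one-step factor $1-\mu$ of fully greedy selection was identified by Nutini et al. [17]. The best fixed probabilities give a factor $1-\lambda$, and they solve a semidefinite program [7, 10]; see also [1]. It is known that $\lambda\le\mu$ [9], while comparison with uniform sampling gives only $\mu\le m\lambda$. In the real case, the rounding theorem of Nemirovski, Roos and Terlaky [14] can be translated into $\mu\le O(\log 2m)\lambda$. Using the best probabilities has a separate difficulty: a general semidefinite solver costs more than solving (1).

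Our main results are the following.

- For every system (1), the number $1/\mu$ gives a lower bound on the worst-case iteration count of every row selection rule in (2), provided that $0\le\beta<1$ and $0<\alpha(1+\beta)<2(1-\beta)^2$ (Theorem 3.1).
- For independent rows, $\mu/\lambda\le32/(9\pi)\approx1.13$, and the constant is sharp (Theorem 4.2). For $m-\operatorname{rank}(\mathbf A)=s$, the supremum of $\mu/\lambda$ is $(\frac12+o(1))\log s$ as $s\to\infty$ (Theorem 4.3). Thus, with unit step size and a fixed tolerance, no rule improves on the worst-case iteration count of the best fixed probabilities by more than a factor $O(\log(s+2))$.
- For independent rows, nearly optimal probabilities can be computed in an expected $\mu^{-1}\operatorname{polylog}(m/\sigma)$ row operations, where $\sigma$ is a given lower bound on the smallest singular value of the row-normalized matrix (Theorem 5.4). The resulting method makes no greedy selection and does not form $\mathbf A\mathbf A^*$.
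- Passing from $\mathscr R(\mathbf A)$ to $\mathbf A$ multiplies $\lambda$ by $4$. For independent rows it multiplies $\mu$ by at least $256/(9\pi^2)\approx2.88$ and at most $4$. For dependent rows the factor can be arbitrarily close to $1$ (Theorem 6.1).

Several of the tools are classical. After a duality step, Theorem 4.2 is the little Grothendieck inequality [15, 18], whose quaternion form is in [8]. Its constants are known, and our contribution there is to identify them as the largest gain of greedy selection. Theorem 4.3 refines the Gaussian rounding argument, in the spirit of [14], so that the redundancy replaces $m$. Section 5 uses the multiplicative update of optimal experimental design [19, 22] and a regularization homotopy of the kind used for diagonal preconditioning in [11]. The underlying matrix problem is Pietsch factorization, which Tropp [21] computes by eigenvalue optimization.

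The remaining sections are arranged as follows. Section 2 contains notation and lemmas. Section 3 relates iteration counts to $\mu$ and $\lambda$, and Section 4 compares these constants. Section 5 presents the method with optimized probabilities. Section 6 treats the real counterpart, and Section 7 concludes.

## 2. Preliminaries

In Sections 2–4 the scalars may be taken from $\mathbb F=\mathbb R$, $\mathbb C$ or $\mathbb Q$, and $d=1,2,4$ is the real dimension of $\mathbb F$. Scalars multiply column vectors on the right. We use the spectral theorem and the singular value decomposition over $\mathbb Q$ [23]. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\mathbf z\|_\infty=\max_i|\mathbf z_i|$. The rows of $\mathbf A$ are *independent* if $\operatorname{rank}(\mathbf A)=m$. Logarithms are natural.

Put $\mathbf a_i=\bar{\boldsymbol\alpha}_i/\|\boldsymbol\alpha_i\|$, let $\hat{\mathbf A}$ have rows $\mathbf a_i^*$, and let $V=\operatorname{Range}(\mathbf A^*)$. Let $\mathbf x_*$ be the solution nearest to $\mathbf x^0$. The errors $\mathbf h^k=\mathbf x^k-\mathbf x_*$ lie in $V$, and every vector of $V$ occurs as an initial error. For a probability vector $p$, define

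$$\mu(\mathbf A)=\min_{\mathbf h\in V,\ \|\mathbf h\|=1}\ \max_i|\mathbf a_i^*\mathbf h|^2,\qquad \lambda(\mathbf A,p)=\min_{\mathbf h\in V,\ \|\mathbf h\|=1}\ \sum_ip_i|\mathbf a_i^*\mathbf h|^2,$$

and let $\lambda(\mathbf A)=\max_p\lambda(\mathbf A,p)$. We write $\mu$ and $\lambda$ when the matrix is clear. With $\kappa_F=\|\mathbf A\|_F/\sigma_{\min}(\mathbf A)$, where $\sigma_{\min}$ is the smallest nonzero singular value, we have

$$\kappa_F^{-2}\le\lambda\le\mu\le1,\qquad \lambda\le\frac1{\operatorname{rank}(\mathbf A)},\qquad \frac1\mu=\max\{\|\mathbf h\|^2:\mathbf h\in V,\ \|\hat{\mathbf A}\mathbf h\|_\infty\le1\}. \tag{3}$$

The first inequality uses the probabilities of [20]. The bound by the rank holds because $\sum_ip_i\mathbf a_i\mathbf a_i^*$ has trace one.

A *standard Gaussian* vector $\mathbf g$ over $\mathbb F$ has independent real components with distribution $N(0,1/d)$. For a unit vector $\mathbf e$, the scalar $\boldsymbol\xi=\mathbf e^*\mathbf g$ is standard Gaussian and is independent of $\mathbf g-\mathbf e\boldsymbol\xi$. Set $K_d=(\mathbb E|\boldsymbol\xi|)^{-2}$. The mean of the chi distribution gives

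$$K_1=\frac\pi2,\qquad K_2=\frac4\pi,\qquad K_4=\frac{32}{9\pi}.$$

**Lemma 2.1.** *Every square integrable random vector $\mathbf h\in V$ satisfies*

$$\lambda\,\mathbb E\|\mathbf h\|^2\le\max_i\mathbb E|\mathbf a_i^*\mathbf h|^2. \tag{4}$$

*Moreover, there is a matrix $\mathbf C$ with columns in $V$ such that, for a standard Gaussian $\mathbf g$, the vector $\mathbf h=\mathbf C\mathbf g$ satisfies $\mathbb E\|\mathbf h\|^2=1/\lambda$ and $\mathbf a_i^*\mathbf h=\mathbf b_i^*\mathbf g$ with $\|\mathbf b_i\|\le1$.*

*Proof.* For (4), take expectations in $\lambda\|\mathbf h\|^2\le\sum_ip_i|\mathbf a_i^*\mathbf h|^2$ with an optimal $p$.

Let $\mathbf X$ range over the convex hull of the matrices $\mathbf v\mathbf v^*$ with $\mathbf v\in V$ and $\|\mathbf v\|=1$. The minimax theorem gives

$$\lambda=\max_p\min_{\mathbf X}\sum_ip_i\mathbf a_i^*\mathbf X\mathbf a_i=\min_{\mathbf X}\max_i\mathbf a_i^*\mathbf X\mathbf a_i.$$

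Write a minimizer as a convex combination $\sum_jt_j\mathbf v_j\mathbf v_j^*$, and let $\mathbf C$ have columns $\sqrt{t_j/\lambda}\,\mathbf v_j$. Then $\|\mathbf C\|_F^2=1/\lambda$, and $\mathbf b_i=\mathbf C^*\mathbf a_i$ has norm at most one. □

We also use three standard results.

**Lemma 2.2** (John's theorem, see [5]). *On a real normed space of dimension $D$, there are linear functionals $\phi_j$ of norm one and weights $t_j>0$ with $\sum_jt_j=D$ such that $\|x\|^2\le\sum_jt_j\phi_j(x)^2$ for all $x$.*

**Lemma 2.3** (Gaussian concentration, see [6]). *A standard Gaussian $\boldsymbol\xi\in\mathbb F$ satisfies $\mathbb P(|\boldsymbol\xi|>1+t)\le e^{-dt^2/2}$ for $t\ge0$.*

**Lemma 2.4** (Lieb–Thirring inequality, see [2]). *For Hermitian positive semidefinite $\mathbf B$ and $\mathbf D$ and an integer $q\ge1$, it holds that $\operatorname{tr}((\mathbf D\mathbf B\mathbf D)^q)\le\operatorname{tr}(\mathbf D^q\mathbf B^q\mathbf D^q)$.*

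The quaternion case of Lemma 2.4 follows from the real case. Indeed, $\mathscr R$ preserves products and adjoints, and it multiplies the trace of a Hermitian matrix by four.

## 3. The iteration count of a selection rule

In this section, we show that $\mu$ and $\lambda$ control iteration counts from both sides. For a method and $0<\varepsilon<1$, let $N(\varepsilon)$ be the least $k$ such that $\mathbb E\|\mathbf h^k\|^2\le\varepsilon^2\|\mathbf h^0\|^2$ for all initial vectors. Put

$$\mathbf u^k=\mathbf a_{i_k}\mathbf a_{i_k}^*\mathbf h^k,\qquad t_k=\|\mathbf u^k\|=|\mathbf a_{i_k}^*\mathbf h^k|.$$

For $\beta=0$, iteration (2) reads $\mathbf h^{k+1}=\mathbf h^k-\alpha\mathbf u^k$, so

$$\|\mathbf h^{k+1}\|^2=\|\mathbf h^k\|^2-\alpha(2-\alpha)t_k^2. \tag{5}$$

We first recall the usual consequences of (5). The relaxed greedy rule of [4, 24] with parameter $\theta\in[0,1]$ selects an index for which

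$$t_k^2\ge\theta\|\hat{\mathbf A}\mathbf h^k\|_\infty^2+(1-\theta)\frac{\|\mathbf A\mathbf h^k\|^2}{\|\mathbf A\|_F^2}\ge\theta\mu\|\mathbf h^k\|^2.$$

Hence QRGRK with $\theta>0$ satisfies

$$N(\varepsilon)\le1+\frac{2\log(1/\varepsilon)}{\theta\mu}. \tag{6}$$

We call the rule with $\theta=1$ *fully greedy*.

If instead the indices are drawn independently from $p$, with $0<\alpha\le1$ and $\beta=0$, then

$$(1-\alpha\lambda(\mathbf A,p))^{2k}\le\sup_{\|\mathbf h^0\|=1}\mathbb E\|\mathbf h^k\|^2\le(1-\alpha(2-\alpha)\lambda(\mathbf A,p))^k. \tag{7}$$

The lower bound follows from $\mathbb E\mathbf h^k=(I-\alpha\sum_ip_i\mathbf a_i\mathbf a_i^*)^k\mathbf h^0$. We denote this method with $\alpha=1$ by QRK($p$). By (5), the exact worst-case one-step factors of the fully greedy method with $\alpha=1$ and of QRK($p$) are $1-\mu$ and $1-\lambda(\mathbf A,p)$.

The next bound holds for all index sequences, even those chosen with knowledge of the solution.

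**Theorem 3.1.** *Let $\alpha>0$ and $0\le\beta<1$. Put $\omega=\alpha/(1-\beta)$, and assume that*

$$\eta=2-\omega\,\frac{1+\beta}{1-\beta}>0.$$

*Let $\mathbf h^0$ be a unit vector attaining the minimum that defines $\mu$. Then, for every index sequence in (2),*

$$\|\mathbf h^k\|\ge1-\sqrt{k\mu\omega/\eta}.$$

*Consequently, every deterministic or randomized selection rule has $N(\varepsilon)\ge(1-\varepsilon)^2\eta/(\omega\mu)$.*

*Proof.* The differences of the errors are

$$\mathbf v^k=\mathbf h^k-\mathbf h^{k-1}=-\alpha\sum_{j<k}\beta^{k-1-j}\mathbf u^j.$$

The usual heavy ball variable $\mathbf z^k=\mathbf h^k+\frac\beta{1-\beta}\mathbf v^k$ satisfies $\mathbf z^0=\mathbf h^0$ and $\mathbf z^{k+1}=\mathbf z^k-\omega\mathbf u^k$. Therefore

$$\|\mathbf z^{k+1}\|^2\le\|\mathbf z^k\|^2-\omega(2-\omega)t_k^2+\frac{2\omega\beta}{1-\beta}\,t_k\|\mathbf v^k\|.$$

The Cauchy–Schwarz inequality and Young's convolution inequality give $\sum_{j<k}t_j\|\mathbf v^j\|\le\omega\sum_{j<k}t_j^2$. Summation then yields $\omega\eta\sum_{j<k}t_j^2\le1$.

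Next, $\mathbf h^0-\mathbf h^k=\omega\sum_{j<k}(1-\beta^{k-j})\mathbf u^j$. The choice of $\mathbf h^0$ gives $|(\mathbf h^0)^*\mathbf u^j|\le\sqrt\mu\,t_j$. Thus

$$1-\|\mathbf h^k\|\le\Re\big((\mathbf h^0)^*(\mathbf h^0-\mathbf h^k)\big)\le\omega\sqrt\mu\sum_{j<k}t_j\le\sqrt{k\mu\omega/\eta}.\qquad\square$$

**Remark 3.2.** For $\alpha=1$ and $\beta=0$, we have $\omega=\eta=1$. By (6), the worst-case iteration count of QRGRK is therefore of exact order $1/\mu$ on every system, when $\theta>0$ and $\varepsilon$ are fixed.

If $\operatorname{rank}(\mathbf A)\ge3$, Theorem 3.1 also covers all parameters in the convergence theorem for PmQRGRK [24, Theorem 4.4]. Those parameters satisfy $0<\alpha<2$ and $4\beta<\alpha(2-\alpha)/\kappa_F^2\le\alpha(2-\alpha)/3$. Hence $(\alpha+4)\beta<2-\alpha$, which implies $\eta>0$. The theorem does not cover larger experimental choices such as $(\alpha,\beta)=(1.6,0.5)$.

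For small step sizes, the leading constants can be found as well.

**Theorem 3.3.** *Let $\beta=0$, fix $\varepsilon\in(0,1)$, and let $\alpha\to0$. The fully greedy rule and independent sampling from a vector $p$ with $\lambda(\mathbf A,p)>0$ satisfy, respectively,*

$$N(\varepsilon)=(1+o(1))\frac{\log(1/\varepsilon)}{\alpha\mu}\qquad\text{and}\qquad N(\varepsilon)=(1+o(1))\frac{\log(1/\varepsilon)}{\alpha\lambda(\mathbf A,p)}.$$

*The terms $o(1)$ are uniform in $\mathbf A$, its dimensions, and $p$.*

*Proof.* The second formula follows from (7), and the upper bound in the first follows from (5).

For the remaining lower bound, let $\alpha\le1$ and take $\mathbf h^0$ as in Theorem 3.1. Put $y_k=(1-\alpha\mu)^k$ and $\mathbf e^k=\mathbf h^k-y_k\mathbf h^0$. Then $\mathbf e^0=0$ and

$$\mathbf e^{k+1}=\mathbf e^k-\alpha(\mathbf u^k-\mu y_k\mathbf h^0).$$

We have $|(\mathbf h^0)^*\mathbf u^k|\le\sqrt\mu\,t_k$, and fully greedy selection gives $\|\mathbf h^k\|\le t_k/\sqrt\mu$. It follows that

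$$\Re\big((\mathbf e^k)^*(\mathbf u^k-\mu y_k\mathbf h^0)\big)\ge t_k^2-2\sqrt\mu\,y_kt_k+\mu y_k^2\ge0.$$

By (5), $\sum_jt_j^2\le1/\alpha$. Also $\sum_j\mu^2y_j^2\le1/\alpha$. Hence

$$\|\mathbf e^k\|^2\le2\alpha^2\sum_{j<k}(t_j^2+\mu^2y_j^2)\le4\alpha.$$

Thus $\|\mathbf h^k\|\le\varepsilon$ requires $(1-\alpha\mu)^k\le\varepsilon+2\sqrt\alpha$, which proves the lower bound. □

## 4. The gain of greedy selection

In this section, we bound $\mu/\lambda$. Let $\Gamma_d(s)$ be its supremum over matrices of all sizes over $\mathbb F$ that have nonzero rows and satisfy $m-\operatorname{rank}(\mathbf A)=s$. The following nearly singular matrices will show sharpness, both here and in Section 6.

**Lemma 4.1.** *Let $r<m$, and let $\mathbf v_1,\dots,\mathbf v_m\in\mathbb F^r$ be unit vectors with $\sum_i\mathbf v_i\mathbf v_i^*=(m/r)I$. There are invertible matrices $\mathbf A_t\in\mathbb F^{m\times m}$ and numbers $\Lambda_t\ge\lambda(\mathbf A_t)$, for $0<t<1$, such that*

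$$\lim_{t\to0}\Lambda_t\|\hat{\mathbf A}_t^{-1}\mathbf z\|^2=r\Big\|\frac1m\sum_i\mathbf v_i\mathbf z_i\Big\|^2 \tag{8}$$

*uniformly for $\mathbf z$ in bounded sets.*

*Proof.* Let $\mathbf W$ have rows $\mathbf v_i^*$. The matrix $\boldsymbol\Pi=(r/m)\mathbf W\mathbf W^*$ is an orthogonal projector with all diagonal entries equal to $r/m$. All rows of $\mathbf A_t=I-\boldsymbol\Pi+t\boldsymbol\Pi$ therefore have the same norm $\nu_t$. Put $\Lambda_t=t^2/(m\nu_t^2)$.

The vector $\mathbf h=\boldsymbol\Pi\mathbf g/\sqrt r$ satisfies $\mathbb E\|\mathbf h\|^2=1$ and $\mathbb E|\mathbf a_i^*\mathbf h|^2=\Lambda_t$. So (4) gives $\lambda(\mathbf A_t)\le\Lambda_t$. Finally,

$$\Lambda_t\|\hat{\mathbf A}_t^{-1}\mathbf z\|^2=\frac1m\big(\|\boldsymbol\Pi\mathbf z\|^2+t^2\|\mathbf z-\boldsymbol\Pi\mathbf z\|^2\big),\qquad\|\boldsymbol\Pi\mathbf z\|^2=\frac rm\|\mathbf W^*\mathbf z\|^2,$$

and (8) follows. □

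**Theorem 4.2.** *If the rows of $\mathbf A$ are independent, then $\lambda\le\mu\le K_d\lambda$. Moreover, $\Gamma_d(0)=K_d$.*

*Proof.* We apply the classical Gaussian rounding argument [18] to the vector $\mathbf h=\mathbf C\mathbf g$ of Lemma 2.1. Put $\mathbf r=\hat{\mathbf A}\mathbf h$ and $\mathbf z_i=\|\mathbf b_i\|\mathbf r_i/|\mathbf r_i|$, with $\mathbf z_i=0$ if $\mathbf b_i=0$. Splitting $\mathbf g$ into its components along and orthogonal to $\mathbf b_i$ gives

$$\mathbb E[\mathbf z_i\mathbf g^*]=K_d^{-1/2}\mathbf b_i^*=K_d^{-1/2}\,\mathbb E[\mathbf r_i\mathbf g^*].$$

Let $\mathbf y=\hat{\mathbf A}^\dagger\mathbf z$. Since $\hat{\mathbf A}^\dagger\mathbf r=\mathbf h$, we obtain $\mathbb E[(\mathbf y-K_d^{-1/2}\mathbf h)\mathbf h^*]=0$. Taking the real part of the trace shows that $\mathbf y-K_d^{-1/2}\mathbf h$ and $\mathbf h$ are orthogonal in mean square. Therefore $\mathbb E\|\mathbf y\|^2\ge1/(K_d\lambda)$.

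The rows are independent, so $\hat{\mathbf A}\mathbf y=\mathbf z$. As $\|\mathbf z\|_\infty\le1$, relation (3) gives $\|\mathbf y\|^2\le1/\mu$. Hence $\mu\le K_d\lambda$.

For sharpness, maximize (8) over $\|\mathbf z\|_\infty\le1$. By (3),

$$\limsup_{t\to0}\frac{\lambda(\mathbf A_t)}{\mu(\mathbf A_t)}\le r\max_{\|\mathbf y\|=1}\Big(\frac1m\sum_i|\mathbf v_i^*\mathbf y|\Big)^2.$$

Take the $\mathbf v_i$ to be the columns of $m/r$ independent Haar distributed unitary matrices of order $r$. As $m\to\infty$, the average on the right converges almost surely to $K_d^{-1/2}/\mathbb E\|\mathbf g\|$, where $\mathbf g\in\mathbb F^r$ is standard Gaussian. The convergence is uniform in $\mathbf y$, because the averages are $1$-Lipschitz on a compact sphere. Finally, $r/(\mathbb E\|\mathbf g\|)^2\to1$ as $r\to\infty$. □

For dependent rows, the rounded residual need not lie in $\operatorname{Range}(\hat{\mathbf A})$. It can be corrected at a cost that depends only on the codimension of this range.

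**Theorem 4.3.** *For $s\ge1$ and $0<\varrho<1$,*

$$\Gamma_d(s)\le\frac1{(1-\varrho)^2}\left(1+\frac\varrho2+\sqrt{\frac2d\log\frac{8s}{\varrho^2}}\right)^2. \tag{9}$$

*Moreover, $\Gamma_d(s)=(2/d+o(1))\log s$ as $s\to\infty$.*

*Proof.* Take $\mathbf h$ from Lemma 2.1. Put $\mathbf r=\hat{\mathbf A}\mathbf h$ and $U=\operatorname{Range}(\hat{\mathbf A})$, and set

$$t=\sqrt{\frac2d\log\frac{8s}{\varrho^2}},\qquad T=1+t.$$

Let $\mathbf e_i=(1-T/|\mathbf r_i|)\mathbf r_i$ if $|\mathbf r_i|>T$, and let $\mathbf e_i=0$ otherwise. Then $\|\mathbf r-\mathbf e\|_\infty\le T$. Lemma 2.3 gives

$$\mathbb E|\mathbf e_i|^2\le\int_0^\infty2u\,e^{-d(t+u)^2/2}\,du\le\frac2d\,e^{-dt^2/2}=\frac{\varrho^2}{4ds}. \tag{10}$$

Choose $\mathbf f\in\mathbf e+U$ with minimal $\|\mathbf f\|_\infty$, breaking ties by the Euclidean norm. Then $\|\mathbf f\|_\infty$ is the norm of $\mathbf e$ in the quotient of $(\mathbb F^m,\|\cdot\|_\infty)$ by $U$. This quotient has real dimension $ds$.

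A functional of norm one on the quotient has the form $\phi(\mathbf e)=\Re(\mathbf w^*\mathbf e)$ with $\sum_i|\mathbf w_i|\le1$. By (10) and Minkowski's inequality, $\mathbb E\phi(\mathbf e)^2\le\varrho^2/(4ds)$. Lemma 2.2 now yields

$$\mathbb E\|\mathbf f\|_\infty^2\le\varrho^2/4. \tag{11}$$

In the decomposition $\mathbf r=(\mathbf r-\mathbf e+\mathbf f)+(\mathbf e-\mathbf f)$, both terms lie in $U$. Apply $\hat{\mathbf A}^\dagger$, and estimate the first term by (3) and the second by (4). In view of (10) and (11),

$$\frac1{\sqrt\lambda}=(\mathbb E\|\mathbf h\|^2)^{1/2}\le\frac{T+\varrho/2}{\sqrt\mu}+\frac\varrho{\sqrt\lambda}.$$

This proves (9). The choice $\varrho=1/\log s$ gives the asymptotic upper bound.

For the lower bound, fix $\varrho\in(0,1)$ and let $s$ be large. Put

$$n=\lceil\log^2s\rceil,\qquad m=s+n,\qquad\tau=(1-\varrho)\frac{2\log s}{dn}.$$

Choose the $\mathbf a_i$ independently and uniformly from the unit sphere of $\mathbb F^n$. Almost surely the rank is $n$, so $\lambda\le1/n$.

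For a fixed unit vector $\mathbf h$, the variable $|\mathbf a_i^*\mathbf h|^2$ is distributed as $|\mathbf g_1|^2/\|\mathbf g\|^2$. This ratio is at least $\tau$ when the two independent events

$$|\mathbf g_1|^2\ge\frac{\tau n}{1-\tau},\qquad\sum_{j\ge2}|\mathbf g_j|^2\le n$$

both occur. The first has probability at least $s^{-1+\varrho-o(1)}$, by the normal tail of $\Re(\mathbf g_1)$. The second has probability at least $1/n$, by Markov's inequality. Consequently,

$$\mathbb P\big(\max_i|\mathbf a_i^*\mathbf h|^2<\tau\big)\le\exp(-s^{\varrho-o(1)}).$$

The sphere has a $(1/n)$-net with at most $(3n)^{dn}$ points. A union bound shows that $\sqrt\mu\ge\sqrt\tau-1/n$ with probability tending to one. For such matrices, $\mu/\lambda\ge(1-\varrho-o(1))(2/d)\log s$. Since $\varrho$ is arbitrary, the result follows. □

Combining these theorems with (7) and Theorem 3.1 compares one fixed distribution with all selection rules.

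**Corollary 4.4.** *Let $s=m-\operatorname{rank}(\mathbf A)$, let $p$ maximize $\lambda(\mathbf A,p)$, and let $N_p(\varepsilon)$ be the iteration count of QRK($p$). Let $N(\varepsilon)$ be the iteration count of (2) with any selection rule and with parameters as in Theorem 3.1. Then*

$$N_p(\varepsilon)\le1+\frac{2\omega\,\Gamma_d(s)\log(1/\varepsilon)}{\eta(1-\varepsilon)^2}\,N(\varepsilon).$$

**Remark 4.5.** Neither the factor $\log(1/\varepsilon)$ nor the factor $\log s$ can be removed, even for $\alpha=1$ and $\beta=0$. By (3) and (7), every $p$ has $N_p(\varepsilon)\ge(\operatorname{rank}(\mathbf A)-1)\log(1/\varepsilon)$. For $\mathbf A=I$, the fully greedy method terminates in $m$ steps. For the random matrices in the proof of Theorem 4.3 and fixed $\varepsilon$, relation (6) shows that it is faster by a factor of at least $(1/d-o(1))\log s$.

For two common classes of matrices, the probabilities of QRK are already good enough.

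**Corollary 4.6.** *The following statements hold over $\mathbb Q$.*

*(i) Suppose that $\mathbf A\mathbf A^*$ is invertible and is invariant under a transitive group of simultaneous row and column permutations, as it is for an invertible circulant $\mathbf A$. Then $1\le\mu\kappa_F^2\le32/(9\pi)$.*

*(ii) Suppose that $\mathbf A$ has independent standard Gaussian entries and $m\le n$. For each $\varrho>0$, the bounds $1\le\mu\kappa_F^2\le32/(9\pi)+\varrho$ hold with probability tending to one as $m\to\infty$.*

*Proof.* (i) The function $\lambda(\mathbf A,p)$ is concave in $p$ and invariant under the group. The uniform distribution is therefore optimal. The row norms are equal, so $\lambda=\kappa_F^{-2}$, and Theorem 4.2 applies.

(ii) Let $\mathbf u$ be a unit left singular vector for $\sigma_{\min}(\mathbf A)$. Apply (3) to $\mathbf h=\mathbf A^\dagger\mathbf z$ with $\mathbf z_i=\|\boldsymbol\alpha_i\|\mathbf u_i/|\mathbf u_i|$. Since $\|\mathbf h\|\ge|\mathbf u^*\mathbf z|/\sigma_{\min}(\mathbf A)$, we get

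$$\mu\kappa_F^2\le\frac{\|\mathbf A\|_F^2}{\big(\sum_i\|\boldsymbol\alpha_i\|\,|\mathbf u_i|\big)^2}.$$

The ratios $\|\boldsymbol\alpha_i\|^2/n$ tend to one in probability, uniformly in $i$. By unitary invariance, the moduli $|\mathbf u_i|$ are distributed as those of a uniform unit vector. Hence $m^{-1/2}\sum_i|\mathbf u_i|\to K_4^{-1/2}$ in probability. □

**Remark 4.7.** Exact coordinate descent on a real quadratic with positive definite Hessian $H$ is, in the energy norm, the Kaczmarz method for $H^{1/2}$. The Gauss–Southwell–Lipschitz rule of [16] is then the fully greedy rule. By Theorem 4.2, its worst-case relative decrease in one step exceeds that of the best fixed probabilities by a factor of at most $\pi/2$.

## 5. The OQRK method

The probabilities of QRK can be far from optimal. For example, take two nearly parallel unit rows, together with $m-2$ orthonormal rows orthogonal to both. If $\sigma=\sigma_{\min}(\mathbf A)$, then $\kappa_F^2=m/\sigma^2$, whereas $1/\lambda=m-2+2/\sigma^2$. In this section, we compute nearly optimal probabilities using randomized Kaczmarz steps.

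Throughout the section, $\mathbb F=\mathbb Q$, $m\ge2$, and the rows are independent. A *row operation* is an inner product with one row, or a vector update along one conjugated row. It costs $O(n)$ real operations and uses only the four real components of that row.

For $0\le\tau\le1$ and a positive probability vector $p$, put $P=\operatorname{diag}(p)$ and

$$\mathbf M_\tau=[\sqrt{1-\tau}\,\hat{\mathbf A},\ \sqrt\tau\,I],\qquad\mathbf G_\tau=\mathbf M_\tau\mathbf M_\tau^*,\qquad\mathbf B(p,\tau)=P^{-1/2}\mathbf G_\tau^{-1}P^{-1/2}.$$

The rows of $\mathbf M_\tau$ are independent unit vectors. For $\mathbf B=\mathbf B(p,\tau)$, it follows that

$$\lambda(\mathbf M_\tau,p)=\frac1{\|\mathbf B\|},\qquad\mathbf B\succeq I,\qquad\|\mathbf B\|\ge\frac1{\min_ip_i}\ge m. \tag{12}$$

Here we used $\operatorname{tr}(\mathbf B^{-1})=1$ and $(\mathbf G_\tau^{-1})_{ii}\ge1$.

We must therefore make $\|\mathbf B(p,0)\|$ small. At $\tau=1$, the uniform distribution is optimal. We decrease $\tau$ slowly and update $p$ along the way, using the current $p$ to solve the systems that produce the next one. We call the result the QRK method with optimized probabilities (OQRK).

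**Algorithm 5.1** The OQRK method

**Input:** $\mathbf A$, $\mathbf c$, $\mathbf x^0$, an accuracy parameter $0<\delta\le1/2$, and a bound $0<\sigma\le\sigma_{\min}(\hat{\mathbf A})$.

1. Set $\ell=\max\{2,\lceil(\log m)/(2\delta)\rceil\}$, $q=2\ell$, $L=\lceil1/\delta\rceil$, $\tau=1$ and $p_i=1/m$.
2. **while** $\tau>\delta\sigma^2$ **do**
3. Draw independent standard Gaussian vectors $\mathbf g^1,\dots,\mathbf g^L\in\mathbb Q^m$. Compute vectors $\mathbf y^j$ with $\|\mathbf y^j-\mathbf B(p,\tau)^\ell\mathbf g^j\|\le\delta$, as in Lemma 5.2.
4. Set $\hat\rho_i=\big(\delta+(L^{-1}\sum_j|\mathbf y^j_i|^2)^{1/2}\big)^2$.
5. Replace $p$ by the probability vector proportional to $(p_i^q\hat\rho_i)^{1/(q+1)}$. Replace $\tau$ by $e^{-\delta/q}\tau$.
6. **end while**
7. Run QRK($p$) on (1), starting from $\mathbf x^0$.

**Lemma 5.2.** *Given $p$ and $\tau>0$, line 3 can be carried out in an expected*

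$$O\big(L\ell^2\|\mathbf B\|\log(\|\mathbf B\|/\tau)\big)$$

*row operations, where $\mathbf B=\mathbf B(p,\tau)$. The stated accuracy holds with probability one.*

*Proof.* Put $b=1/(\tau\min_ip_i)$ and $\mathrm{tol}=\delta/(\ell b^\ell)$. By (12) and $\mathbf G_\tau\succeq\tau I$,

$$m\le\|\mathbf B\|\le b\le\|\mathbf B\|/\tau.$$

To approximate $\mathbf B\mathbf y$, run QRK($p$) on $\mathbf M_\tau\mathbf u=P^{-1/2}\mathbf y$ from $\mathbf u=0$. The iterates have the form $\mathbf u=\mathbf M_\tau^*\mathbf z$, and each step changes one entry of $\mathbf z$. Compute the residual after every $m$ steps. When its norm is at most $\mathrm{tol}$, return $P^{-1/2}\mathbf z$.

The error of this product is at most $\|P^{-1/2}\mathbf G_\tau^{-1}\|\,\mathrm{tol}\le b\,\mathrm{tol}$. By induction, the error after $j\le\ell$ successive products is at most $jb^j\,\mathrm{tol}\le\delta$. In particular, all intermediate vectors obtained from $\mathbf g$ satisfy $\|\mathbf y\|\le b^\ell\|\mathbf g\|+1$.

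The least norm solution of one inner system has squared norm $\mathbf y^*\mathbf B\mathbf y\le b\|\mathbf y\|^2$. Also $\|\mathbf M_\tau\|^2\le m$. By (7), (12) and Markov's inequality, the residual test fails at step $k$ with probability at most

$$\min\{1,Re^{-k/\|\mathbf B\|}\},\qquad R=1+mb\|\mathbf y\|^2/\mathrm{tol}^2.$$

Given $\mathbf y$, the expected number of steps is thus at most $m+\|\mathbf B\|(1+\log R)$. Since $\mathbb E\|\mathbf g\|^2=m\le b$ and $1/\delta=O(\ell)$, we have $\mathbb E\log R=O(\ell\log b)$. The residual tests increase the cost by a constant factor, and there are $L\ell$ inner systems. □

The next lemma shows that the multiplicative update contracts a normalized potential, up to the error in its input.

**Lemma 5.3.** *Let $\lambda=\lambda(\mathbf A)$, and define*

$$X(p,\tau)=\frac{\lambda^q}m\operatorname{tr}\big(\mathbf B(p,\tau)^q\big).$$

*Fix $p$ and $\tau$. Put $\rho_i=(\mathbf B(p,\tau)^q)_{ii}$ and $w_i=(p_i^q\rho_i)^{1/(q+1)}$. Let $\chi_i>0$, and let $p'$ be the probability vector proportional to $w_i\chi_i^{1/(q+1)}$. Then*

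$$X(p',\tau)\le X(p,\tau)^{1-1/q}\,\langle\chi\rangle\langle\chi^{-1}\rangle,$$

*where $\langle\cdot\rangle$ denotes the average with weights proportional to $w_i$.*

*Proof.* Write $\mathbf B=\mathbf B(p,\tau)$, $S=\sum_iw_i$ and $Z=\sum_iw_i\chi_i^{1/(q+1)}$. Apply Lemma 2.4 with the diagonal matrix $\operatorname{diag}(\sqrt{p_i/p_i'})$. Together with Jensen's inequality, this gives

$$\operatorname{tr}\big(\mathbf B(p',\tau)^q\big)\le\sum_i\Big(\frac{p_i}{p_i'}\Big)^q\rho_i=Z^q\sum_iw_i\chi_i^{-q/(q+1)}\le S^{q+1}\big(\langle\chi\rangle\langle\chi^{-1}\rangle\big)^{q/(q+1)}. \tag{13}$$

It remains to bound $S$. Let $p^\circ$ be optimal for $\mathbf A$. Its entries are positive because the rows are independent, and $\mathbf G_0\succeq\lambda\operatorname{diag}(1/p_i^\circ)$. Put $\tilde p_i=(1-\tau)p_i^\circ+\tau/m$. Since $\lambda m\le1$ and $x\mapsto1/x$ is convex,

$$\mathbf G_\tau\succeq\lambda\operatorname{diag}\Big(\frac{1-\tau}{p_i^\circ}+\tau m\Big)\succeq\lambda\operatorname{diag}(1/\tilde p_i).$$

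Hence $D=\operatorname{diag}(\sqrt{p_i/\tilde p_i})$ satisfies $\|D\mathbf B^{1/2}\|^2=\|\mathbf B(\tilde p,\tau)\|\le1/\lambda$.

Now write

$$w_i=p_i^{(q-1)/(q+1)}\,\tilde p_i^{1/(q+1)}\,(p_i\rho_i/\tilde p_i)^{1/(q+1)}.$$

Hölder's inequality, followed by the power mean inequality for the eigenvalues of $\mathbf B$, yields

$$S^{q+1}\le\sum_i\frac{p_i\rho_i}{\tilde p_i}=\|D\mathbf B^{q/2}\|_F^2\le\frac{\operatorname{tr}(\mathbf B^{q-1})}\lambda\le\frac{m^{1/q}}\lambda\big(\operatorname{tr}\mathbf B^q\big)^{1-1/q}. \tag{14}$$

Combine (13) and (14), multiply by $\lambda^q/m$, and use $\langle\chi\rangle\langle\chi^{-1}\rangle\ge1$. □

**Theorem 5.4.** *Assume that $\mathbf A\in\mathbb Q^{m\times n}$ has $m\ge2$ independent rows, that $0<\delta\le1/2$, and that $0<\sigma\le\sigma_{\min}(\hat{\mathbf A})$. The probability vector $p$ produced by lines 1–6 of Algorithm 5.1 satisfies*

$$\mathbb E\Big[\frac1{\lambda(\mathbf A,p)}\Big]\le\frac{e^{8\delta}}\lambda\le\frac{32\,e^{8\delta}}{9\pi\mu}. \tag{15}$$

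*These lines store $O(m+n)$ quaternions in addition to $\mathbf A$, and their expected number of row operations is*

$$O\Big(\frac{\log^3m}{\delta^5\mu}\,\log^2\frac m{\delta\sigma^2}\Big). \tag{16}$$

*The iteration count of line 7 satisfies*

$$\mathbb E\,N_p(\varepsilon)\le1+\frac{64\,e^{8\delta}}{9\pi\mu}\log\frac1\varepsilon.$$

*Proof.* Consider one pass through the loop, and condition on all earlier passes. Put $\chi_i=\hat\rho_i/\rho_i$, with $\rho_i$ as in Lemma 5.3. Since $q=2\ell$,

$$\frac1L\sum_j|(\mathbf B^\ell\mathbf g^j)_i|^2=\rho_i\zeta_i,$$

where $4L\zeta_i$ is chi-squared with $4L$ degrees of freedom. Thus $\mathbb E\zeta_i=1$ and $\mathbb E\zeta_i^{-1}=2L/(2L-1)\le e^\delta$.

By (12), $\rho_i\ge1$. The accuracy in line 3 and the definition in line 4 therefore imply

$$\zeta_i\le\chi_i\le(\sqrt{\zeta_i}+2\delta)^2.$$

The weights $w_i$ are fixed under the conditioning, so $\mathbb E\langle\chi\rangle\le e^{4\delta}$ and $\mathbb E\langle\chi^{-1}\rangle\le e^\delta$. No independence between different indices $i$ is needed.

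For $\tau'=e^{-\delta/q}\tau$, we have $\mathbf G_{\tau'}\succeq e^{-\delta/q}\mathbf G_\tau$. By monotonicity of eigenvalues, changing $\tau$ to $\tau'$ multiplies $X$ by at most $e^\delta$. Let $X_k$ be the value of $X$ after $k$ passes, and let $\mathbb E_k$ denote expectation conditional on them. Lemma 5.3 and the Cauchy–Schwarz inequality give

$$\mathbb E_k\sqrt{X_{k+1}}\le e^{3\delta}\big(\sqrt{X_k}\big)^{1-1/q}.$$

Initially $X_0=(\lambda m)^q\le1$. Jensen's inequality and induction yield $\mathbb E\sqrt{X_k}\le e^{3\delta q}$ for all $k$.

Let $\mathbf B_k$ be the matrix after $k$ passes. Since $\lambda\|\mathbf B_k\|\le(mX_k)^{1/q}$, $m^{1/q}\le e^\delta$ and $q\ge4$, another application of Jensen's inequality gives

$$\mathbb E(\lambda\|\mathbf B_k\|)^2\le e^{14\delta}. \tag{17}$$

The number of passes is deterministic. At the end $\tau\le\delta\sigma^2$, so $\mathbf G_\tau\preceq(1+\delta)\mathbf G_0$ and $\|\mathbf B(p,0)\|\le e^\delta\|\mathbf B(p,\tau)\|$. Now (12), (17) and Theorem 4.2 prove (15). The bound for line 7 follows from (7).

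For the cost, put $H=\log(m/(\delta\sigma^2))$. Uniform probabilities show that $\lambda\ge\sigma^2/m$. Hence $\log(1/(\lambda\tau))\le2H$ in every pass. With $x=\lambda\|\mathbf B_k\|$, relation (17) gives

$$\mathbb E\big[\|\mathbf B_k\|\log(\|\mathbf B_k\|/\tau)\big]\le\lambda^{-1}\,\mathbb E[x^2+2Hx]=O(H/\lambda).$$

There are $O(\ell H/\delta)$ passes. By Lemma 5.2, the expected total cost is $O(L\ell^3H^2/(\delta\lambda))$, which is (16) by Theorem 4.2. Processing the Gaussian vectors one at a time gives the storage bound. □

**Remark 5.5.** QRGRK, as stated in [24], evaluates the whole residual at every step. By Theorem 3.1, it then needs at least $(1-\varepsilon)^2m/\mu$ row operations from the worst initial vector. For fixed $\delta$, OQRK replaces the factor $m$ by logarithmic factors. QRGRK can also update its residual from a stored $\mathbf A\mathbf A^*$, but for dense matrices this takes order $m^2$ storage, and the product must first be formed.

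The vector $p$ does not depend on $\mathbf c$, so it can be reused for other right-hand sides. Real and complex matrices may be treated as quaternion matrices, which leaves $\lambda(\mathbf A,p)$ unchanged.

## 6. The gain of structure preservation

In this section, we compare $\mathbf A$ with its real counterpart. Identify $\mathbb Q^n$ isometrically with $\mathbb R^{4n}$, so that $\mathscr R(\mathbf A)$ represents the map $\mathbf x\mapsto\mathbf A\mathbf x$. Its row space corresponds to $V$. Each quaternion row gives four real rows of the same norm, and their values at $\mathbf h$ are, up to sign, the four components of $\boldsymbol\alpha_i^T\mathbf h$.

For a quaternion $\mathbf z$, let $|\mathbf z|_{\max}$ and $|\mathbf z|_1$ be the maximum and the sum of the absolute values of its components. Then (3) becomes

$$\frac1{\mu(\mathscr R(\mathbf A))}=\max\{\|\mathbf h\|^2:\mathbf h\in V,\ |\mathbf a_i^*\mathbf h|_{\max}\le1\text{ for all }i\}. \tag{18}$$

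**Theorem 6.1.** *Every quaternion matrix $\mathbf A$ with nonzero rows satisfies*

$$\frac{\lambda(\mathbf A)}{\lambda(\mathscr R(\mathbf A))}=4,\qquad1\le\frac{\mu(\mathbf A)}{\mu(\mathscr R(\mathbf A))}\le4.$$

*If the rows are independent, then*

$$\frac{256}{9\pi^2}\le\frac{\mu(\mathbf A)}{\mu(\mathscr R(\mathbf A))}\le4. \tag{19}$$

*None of these bounds can be improved within its class of matrices.*

*Proof.* Splitting each $p_i$ equally among its four real rows shows that $\lambda(\mathscr R(\mathbf A))\ge\lambda(\mathbf A)/4$.

Conversely, take probabilities for the real rows, and let $p_i$ be their sum over the $i$th group. Let $\mathbf h$ attain $\lambda(\mathbf A,p)$. The average of the real sampling form over $\mathbf h$, $\mathbf h\mathbf i$, $\mathbf h\mathbf j$ and $\mathbf h\mathbf k$ is $\lambda(\mathbf A,p)/4$. This proves the identity. The general bounds for $\mu$ follow from $|\mathbf z|^2/4\le|\mathbf z|_{\max}^2\le|\mathbf z|^2$.

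Now assume that the rows are independent. Let $\mathbf w$ be a uniform unit quaternion, and let $\operatorname{sgn}$ act on each of the four components. Each component of $\mathbf w$ has density $\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$, and hence mean absolute value $4/(3\pi)$. Cross terms vanish by symmetry, so

$$\mathbb E[\operatorname{sgn}(\mathbf w)\bar{\mathbf w}]=\mathbb E|\mathbf w|_1=\frac{16}{3\pi}. \tag{20}$$

Choose $\mathbf h\in V$ with $\|\mathbf h\|^2=1/\mu(\mathbf A)$ such that $\mathbf r=\hat{\mathbf A}\mathbf h$ satisfies $\|\mathbf r\|_\infty\le1$. Put

$$\mathbf z_i=|\mathbf r_i|\operatorname{sgn}(\mathbf r_i\mathbf w),\qquad\mathbf y=\hat{\mathbf A}^\dagger\mathbf z.$$

Since $\hat{\mathbf A}\mathbf y=\mathbf z$, the vector $\mathbf y$ is feasible in (18).

If $\mathbf r_i\ne0$, then $\mathbf w'=\mathbf r_i\mathbf w/|\mathbf r_i|$ is again uniform, and $\bar{\mathbf w}=\bar{\mathbf w}'\mathbf r_i/|\mathbf r_i|$. By (20), $\mathbb E[\mathbf z_i\bar{\mathbf w}]=\frac{16}{3\pi}\mathbf r_i$. This also holds if $\mathbf r_i=0$. Right scalar multiplication commutes with $\hat{\mathbf A}^\dagger$, so $\mathbb E[\mathbf y\bar{\mathbf w}]=\frac{16}{3\pi}\mathbf h$. Taking norms gives

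$$\frac{16}{3\pi}\,\mu(\mathbf A)^{-1/2}\le\mathbb E\|\mathbf y\|\le\mu(\mathscr R(\mathbf A))^{-1/2},$$

which proves (19).

It remains to show sharpness. The $1\times1$ identity matrix has ratio $4$. For a single column whose entries become dense in the unit quaternions, $\mu(\mathbf A)=1$ and $\mu(\mathscr R(\mathbf A))\to1$.

For the lower bound in (19), use Lemma 4.1 with $r=1$ and unit quaternions $\mathbf v_i$. Maximizing (8) over $|\mathbf z_i|\le1$ gives $\Lambda_t/\mu(\mathbf A_t)\to1$. Maximizing it over $|\mathbf z_i|_{\max}\le1$ and using (18) then gives

$$\lim_{t\to0}\frac{\mu(\mathbf A_t)}{\mu(\mathscr R(\mathbf A_t))}=\max_{|\mathbf y|=1}\Big(\frac1m\sum_i|\bar{\mathbf v}_i\mathbf y|_1\Big)^2.$$

Choose the $\mathbf v_i$ independently and uniformly. By (20) and the uniform law of large numbers, the right side tends almost surely to $256/(9\pi^2)$ as $m\to\infty$. □

**Remark 6.2.** By Theorem 3.3, the ratios in Theorem 6.1 are also the limits of the ratios of worst-case iteration counts as $\alpha\to0$. For $\alpha=1$ they compare worst-case one-step decreases, and individual runs can behave differently. For instance, the iteration ratios of the real and quaternion greedy methods with $\theta=1$ in [24, Table 1] lie between $2.0$ and $2.4$.

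One quaternion projection costs about as much arithmetic as four real projections, while evaluating the whole residual costs the same in both formulations. The gain in (19) is therefore a gain in arithmetic when residual evaluation dominates the cost.

## 7. Conclusions

In this paper, we have compared greedy selection with the best fixed probabilities for consistent quaternion linear systems. For independent rows, greedy selection improves the worst-case one-step decrease by at most the factor $32/(9\pi)$, and nearly optimal probabilities can be computed in an expected $1/\mu$ row operations times logarithmic factors. With $s$ redundant equations, the largest improvement is asymptotic to $\frac12\log s$. We have also found the sharp range of the gain from structure preservation.

The lower bounds concern the worst initial vector, and they do not determine the asymptotic rate of an individual run with unit step size. Theorem 5.4 requires independent rows. It is a complexity result, and Algorithm 5.1 has not been tested numerically.
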